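# Short Proofs for Distributed Synthesis in Continuous Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hermanns, Krčál and Vester introduced distributed interactive Markov chains and proved three main results about them. We give a short proof of each. The central one is undecidability. One direct reduction from the halting problem shows that the existence and value problems for reachability are undecidable for two or more players, at every rational threshold in $(0,1]$. This includes qualitative existence for two players, for which they proved EXPTIME-hardness. The same construction gives their undecidability theorem for decentralized POMDPs. Next, under their assumption excluding action cycles, we show by commuting actions that the scheduler cannot affect events determined by local observations. Finally, for two-player non-urgent models whose targets are synchronisation states, we shorten their decidability proof and place the value problem in NP.

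## 1 Introduction

The components of a distributed system must cooperate although each sees only part of what happens. Hermanns, Krčál and Vester [6] study this problem in continuous time. In their *distributed interactive Markov chains* (IMCs), each player controls a finite module, delays are exponentially distributed, and modules communicate by handshakes. The task is to find local strategies that reach a set of global states with a given probability.

The undecidability proof in [6] has several layers. A decentralized POMDP (DEC-POMDP) is simulated by a distributed IMC with one extra module. This module acts as a referee: it collects actions and hands out observations through input and output gadgets. Three undecidability theorems for POMDPs and a hardness theorem are then imported. A further reduction, in which players spell out Turing machine configurations, treats almost-sure reachability.

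Our starting point is that the target set can do the referee's work.

**Example 1.** Two players repeatedly toss a private coin each and then shake hands. The target consists of the states, just after a handshake, in which the coins differ. The players learn nothing about each other's coins. Yet on every play that has missed the target so far, they have seen the same sequence. The target has compared two arbitrarily long private words without informing anybody.

We replace equality by one step of a Turing machine, let the words end at random, and ask each player for one bit.

**Our contribution.** We work in the model of [6], with its standing assumptions (A1) and (A2) below, and reprove its three main results.

1. The scheduler has no influence on events determined by the local observations (Theorem 1).
2. Existence and value are undecidable for $n\ge2$ players at every rational threshold in $(0,1]$ (Theorem 2). Almost-sure reachability is undecidable for DEC-POMDPs with $n \ge 2$ players (Theorem 3).
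3. For two-player non-urgent models whose targets are synchronisation states, the value problem is in NP, and hence in EXPTIME (Theorem 4).

The main simplification is in the second item. One construction, with two identical modules and a single action, covers all cases. It uses no result about POMDPs or probabilistic automata. To our knowledge, qualitative existence for two-player distributed IMCs had not been settled before.

Forcing one-bit answers along a chain of overlapping views is an idea of Berwanger and van den Bogaard [3], in whose games a third party deals correlated inputs. We remove that party. The first item applies standard confluence techniques [5, 8]. The third keeps the decision process and the time slots of [6] and shortens their analysis. No lemma of [6] is used.

## 2 Distributed Interactive Markov Chains

We recall the model of [6].

**Definition 1.** A *distributed IMC* consists of one *module* for each player $j\in\{1,\dots,n\}$. The module has a finite state set $S_j$, an initial state $s_j^{in}$, a finite alphabet $Act_j$, *action transitions* $s\overset{a}{\hookrightarrow}s'$ with $a\in Act_j$, and finitely many *delay transitions* $s\overset{\lambda}{\rightsquigarrow}s'$ with positive rational rates. Global states are elements of $S_1\times\dots\times S_n$.

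Let $\mathrm{Sync}(a)=\{j: a\in Act_j\}$. The action $a$ is *private* if this set is a singleton, and a *synchronisation* action otherwise. As in [6], we assume:

- **(A1)** For each action $a$, some module in $\mathrm{Sync}(a)$ has no cycle of action transitions containing $a$.
- **(A2)** A local state without delay transitions has at least one action transition, and all its actions are private.

Thus sequences of consecutive actions have bounded length, and plays never get stuck.

### 2.1 Strategies and schedulers

A *choice* of a player is an action transition leaving its current state, or $\bot$ if there is none. An action $a$ is *enabled* when every player in $\mathrm{Sync}(a)$ has chosen a transition labelled $a$.

A *play* records the successive global states and choices, together with the label and absolute time of each step. A *history* is a finite prefix ending in a state. The *local history* $\pi_j(h)$ keeps only the steps of $h$ in which $j$ takes part, with their times and with $j$'s own states and choices. Local plays are defined likewise.

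A *strategy* $\sigma_j$ maps local histories measurably to distributions over available choices. A *scheduler* $\delta$ maps a history and the current choices measurably to a distribution over the enabled actions, if there are any.

### 2.2 Probability of plays

Each player chooses at the start and after every step in which it takes part. Otherwise its choice stands. If some action is enabled, the scheduler selects one, and its participants take their chosen transitions in zero time. If none is enabled, all delay transitions leaving the current local states *race*: each draws an exponential delay with its rate, and the fastest is taken.

The resulting measure $\Pr^{\sigma,\delta}$ can be sampled from independent random variables:

- a uniform $U_{j,k}\in[0,1]$ for the choice of player $j$ after its $k$th step, $k\ge0$;
- an exponential $X_{m,e}$ for the delay of transition $e$ in the $m$th race;
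- a uniform $V_i\in[0,1]$ for the $i$th decision of the scheduler.

Each variable is used at most once, and the past determines which are used next, so the sampled play has the right law. Ties have probability zero and are broken in a fixed order.

### 2.3 The synthesis problems

Let $\Diamond T$ be the event that the play spends positive time in a set $T$ of global states, and let $p\in[0,1]$ be rational.

- **Existence.** Is there a profile $\sigma$ with $\Pr^{\sigma,\delta}(\Diamond T)\ge p$ for all $\delta$?
- **Value.** Is $\sup_\sigma\inf_\delta\Pr^{\sigma,\delta}(\Diamond T)\ge p$?

The problems are *quantitative* in general and *qualitative* when $p=1$.

## 3 Schedulers only reorder

Write $\rho\sim\rho'$ if $\pi_j(\rho)=\pi_j(\rho')$ for every player $j$.

**Theorem 1** ([6, Theorem 1]). *If $E$ is a measurable set of plays closed under $\sim$, then $\Pr^{\sigma,\delta}(E)=\Pr^{\sigma,\delta'}(E)$ for every profile $\sigma$ and all schedulers $\delta,\delta'$.*

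*Proof.* Fix the values of all $U_{j,k}$ and $X_{m,e}$. Call the tuple of local histories a *configuration*. It determines the current state, the time, the number of races so far and, through $\sigma$ and $U$, all current choices. It therefore determines which actions are enabled and the configuration to which each leads.

Suppose that distinct actions $a$ and $b$ are enabled. Each player has chosen at most one transition, so $\mathrm{Sync}(a)$ and $\mathrm{Sync}(b)$ are disjoint. Executing either action changes neither the time nor the local histories of the other's participants. Hence $ab$ and $ba$ can both be executed, and they give the same configuration.

It follows that all maximal action sequences from a configuration end in the same configuration. We use induction on the length of the longest sequence, which is finite by (A1). Two sequences with the same first action agree by induction. If they start with $a\ne b$, then by induction the first ends where any maximal sequence starting with $ab$ ends. The second ends where one starting with $ba$ ends, and these are the same.

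Once no action is enabled, $X$ determines the next step. So the infinite sequence of configurations at which races start does not depend on the scheduler or on $V$. The local plays are the limits of the components of this sequence. The plays sampled under $\delta$ and $\delta'$ are thus $\sim$-equivalent, and one lies in $E$ exactly when the other does. ∎

The local plays determine the global state between any two consecutive time stamps. Hence $\Diamond T$ is closed under $\sim$, and we write $\Pr^\sigma(\Diamond T)$ from now on.

## 4 Undecidability Results

**Theorem 2.** *For every $n\ge2$ and every rational $p\in(0,1]$, the existence and value problems with threshold $p$ are undecidable for $n$-player distributed IMCs. They are also EXPTIME-hard under polynomial-time reductions.*

This contains both parts of [6, Theorem 2], as Table 1 shows.

| Problem | In [6] | Here |
|---|---|---|
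| Qualitative existence | EXPTIME-hard for $n=2$, undecidable for $n\ge3$ | undecidable for $n\ge2$ |
| Qualitative value | undecidable for $n\ge2$ | undecidable for $n\ge2$ |
| Quantitative existence and value | undecidable for $n\ge2$ | undecidable for $n\ge2$ and each fixed $p>0$ |

*Table 1. Reachability in distributed IMCs.*

In the game behind the theorem, each player draws a random *card* and says whether it belongs to the computation of a given machine. The team loses only if one card is the successor of the other, and the earlier card gets "yes" while the later one gets "no".

### 4.1 Cards

Let $M$ be a deterministic Turing machine on a two-way infinite blank tape. Its head starts at cell $1$, and its initial state is not halting. Halting configurations stay fixed.

Write configurations over the usual alphabet $\Gamma$, whose letters are tape symbols, possibly marked with a control state. Let $\square$ be the blank, $\iota$ the blank marked with the initial state, and $H$ the set of letters marked with a halting state. The next content of a cell is $f(a,b,c)$, where $b$ is its present content and $a,c$ are those of its neighbours. Here $f:\Gamma^3\to\Gamma$ satisfies $f(\square,\square,\square)=\square$ and is arbitrary on triples that cannot occur.

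For $w=w_1\cdots w_\ell\in\Gamma^*$, define a word $F(w)$ of the same length by
$$F(w)_k=f(w_{k-2},w_{k-1},w_k),\qquad w_{-1}=w_0=\square .$$

A *card* is a pair $(r,w)\in\mathbb Z_3\times\Gamma^*$, and its *successor* is $(r+1,F(w))$. We call $r$ the *phase* and $|w|$ the *length*. A card is *initial* if $w\in\iota\square^*$, and *halting* if $w$ ends in a letter of $H$. No card is both.

**Lemma 1.** *$M$ halts if and only if a chain of successors leads from an initial card to a halting card.*

*Proof.* After $t$ steps, all cells to the left of $1-t$ hold $\square$. By induction on $t$, the word $F^t(\iota\square^{\ell-1})$ therefore lists the cells $1-t,\dots,\ell-t$ after $t$ steps. If it ends in $H$, the machine has halted. Conversely, if $M$ halts after $t$ steps at cell $i$, take $\ell=i+t\ge1$. ∎

### 4.2 Reduction from the halting problem

**Proposition 1.** *From $M$ one can construct in polynomial time a two-player distributed IMC and a target $T$ such that:*

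1. *if $M$ does not halt, then $\Pr^\sigma(\Diamond T)=1$ for some $\sigma$;*
2. *if $M$ halts, then $\sup_\sigma\Pr^\sigma(\Diamond T)<1$.*

*Proof.* Add an end marker $\#$. Put $g=|\Gamma|+1$ and $f(a,b,\#)=\#$, so that $f(a,b,c)=\#$ exactly when $c=\#$.

Each player draws a card in rounds. Round $0$ draws the phase uniformly. Each later round draws a uniform symbol of $\Gamma\cup\{\#\}$, until $\#$ appears. A given card of length $\ell$ thus has probability $1/(3g^{\ell+1})$. The player then answers yes or no. *Initial cards permit only yes, halting cards permit only no, and other cards permit both.*

*The modules.* A module remembers only a *record* of what it has drawn. The record consists of:

- the phase $r$;
- the last three symbols $abc$, with blanks in place of missing ones;
- whether the word of $\Gamma$-letters drawn so far is empty, in $\iota\square^*$, or neither.

There are $O(g^3)$ records, and a record and a new symbol determine the next record. A record is *final* if $c=\#$. It then determines the permitted answers.

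The two modules are identical and share the single action $\mathit{next}$. Besides the initial state, there is an *offer state* $\hat R$ for each record $R$. There are also *rest states*: one state $R$ for each non-final record, and one state $(R,\alpha)$ for each final record and permitted answer $\alpha$. The transitions are as follows.

| From | Label | To |
|---|---|---|
| initial state | rate $1/3$, for each phase | offer state of the round-$0$ record |
| non-final $R$ | rate $1/g$, for each symbol | offer state of the updated record |
| $\hat R$, with $R$ non-final | $\mathit{next}$ | $R$ |
| $\hat R$, with $R$ final | $\mathit{next}$, for each permitted $\alpha$ | $(R,\alpha)$ |
| any $\hat R$ or $(R,\alpha)$ | rate $1$ | itself |

Rest states have no action transitions, so (A1) holds. Every state has total delay rate $1$, so (A2) holds. The answer is the only real choice that a player ever makes.

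*The target.* Call a pair of rest states *matched* if, for $(i,j)=(1,2)$ or $(i,j)=(2,1)$, the records satisfy
$$r_j=r_i+1,\qquad c_j=f(a_i,b_i,c_i),$$
and, in case $c_i=\#$, player $i$ has answered yes and player $j$ no. Let $T$ be the set of unmatched pairs of rest states.

Almost surely the players complete one round after another, each closed by a handshake, up to the first round in which somebody draws $\#$. The pairs of rest states visited are exactly those entered by these handshakes, and positive time is spent in each.

The equation $r_j=r_i+1$ in $\mathbb Z_3$ holds for at most one order $(i,j)$, so the order cannot change between rounds. Over all rounds, the second equation says that the words have equal length and that $j$'s word is the image of $i$'s under $F$. Hence, almost surely:

> $(*)$ The play misses $T$ if and only if one player draws some card and answers yes, while the other draws its successor and answers no.

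*If $M$ does not halt,* let each player answer yes exactly on the cards reachable from an initial card by zero or more successor steps. Lemma 1 shows that these answers are permitted. A yes on a card implies a yes on its successor, so $T$ is reached almost surely by $(*)$.

*If $M$ halts,* take a chain $x_0,\dots,x_N$ as in Lemma 1. Its cards have a common length $\ell$. Let $\sigma$ be any profile.

Since all total rates are $1$, every race has an exponential duration of rate $2$ and is won by a uniformly random player, independently of the past. The winner takes one of its delay transitions, uniformly and independently. We may therefore draw three independent objects in advance: the two cards, and a *noise* $\xi$. The noise lists the durations and winners of all races and the variables $U_{j,k}$.

Fix $\xi$, outside the null set on which a player wins only finitely many races. Consider deals in which both cards have length $\ell$. All steps happen at the same times in all these deals, because a player in an offer state always offers $\mathit{next}$. So each player's local history, and hence its answer, is a function of its own card alone.

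Label $x_t$ with player 1's answer if $t$ is even, and with player 2's answer if $t$ is odd. The first label is yes and the last is no. Some $x_t$ is therefore labelled yes while $x_{t+1}$ is labelled no, and these are answers of different players. By $(*)$, the corresponding deal misses $T$. It has probability $\varepsilon=(3g^{\ell+1})^{-2}$. Averaging over $\xi$ gives $\Pr^\sigma(\Diamond T)\le1-\varepsilon$, and $\varepsilon$ does not depend on $\sigma$. ∎

*Proof of Theorem 2.* For $n=2$ and $p=1$, Proposition 1 reduces non-halting to both problems.

For $p<1$, give player 1 a new initial state. It leads with rate $p$ to the old one, and with rate $1-p$ to a sink with a rate-$1$ self-loop. No target state contains the sink. Conditional on avoiding the sink, the same argument applies, so the two bounds become $p$ and $p(1-\varepsilon)$.

For $n>2$, add modules with one state, a delay self-loop and no actions. They do not affect the other two.

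Finally, every decidable language reduces to non-halting in polynomial time. Map an input to a machine that writes it, runs a fixed decider, and halts exactly if the decider rejects. This gives EXPTIME-hardness. ∎

### 4.3 Decentralized POMDPs

A DEC-POMDP [1] is a finite-state game in discrete time. In each step all players choose actions. The state and these actions determine the distribution of the next state and of one observation per player. A strategy sees only its player's own actions and observations. Here $\Diamond T$ means that $T$ is visited.

**Theorem 3** ([6, Theorem 3]). *For DEC-POMDPs with $n\ge2$ players, it is undecidable whether some profile reaches a given target with probability $1$.*

*Proof.* Run the two modules of Proposition 1 side by side, with the same target, and let each player observe its own local state. In each step, a module in an offer state takes a $\mathit{next}$ transition. If there are two, its player's action selects one. Any other module takes a delay transition, with the rates read as probabilities.

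The modules stay in lock-step up to the first round with a $\#$. After that round, either $T$ has been visited or both modules stay fixed. So $(*)$ holds, and both cases of Proposition 1 follow as before, with $\xi$ consisting of the $U_{j,k}$ alone. Further players can be left idle. ∎

## 5 Decidability for non-urgent models

The reduction works because handshakes cannot be postponed. Players who may postpone them can communicate through time.

**Definition 2** ([6]). A distributed IMC is *non-urgent* if each local state is of one of two kinds.

- A *synchronisation state* has synchronisation action transitions and a single delay transition, which is a self-loop.
- A *private state* has only delay transitions and private action transitions.

In each synchronisation state, player $j$ can also choose an action $\varnothing_j$. It belongs to the other alphabets but labels no transition there, so it is never enabled.

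We read the definition as listing all outgoing transitions, so synchronisation states have no private actions. The algorithm of [6] relies on the same reading.

**Theorem 4** (cf. [6, Theorem 4]). *For two-player non-urgent distributed IMCs whose target consists of global synchronisation states, the quantitative value problem is in NP, and hence in EXPTIME.*

Let $Y_j$ be the set of synchronisation states of player $j$, and put $Y=Y_1\times Y_2$. In [6], the global synchronisation states are those of $Y$ and the initial state. Suppose the initial state lies in $T\setminus Y$. If one of its components has a private action, no time is ever spent there, and we delete it from $T$. Otherwise the play begins with a race and the value is $1$. So we may assume $T\subseteq Y$.

**Markov decision processes.** We use one textbook fact [12, Chapter 7]. Consider a finite Markov decision process (MDP) in which some absorbing states carry nonnegative payoffs, and all other outcomes pay $0$. Then one pure memoryless strategy maximises the expected payoff from every state, among all randomised history-dependent strategies. The optimal value of a state is at least the expected optimal value of its successor under any action.

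**The algorithm.** Until it reaches $Y_j$, player $j$ moves in an MDP $\mathcal P_j$ on $S_j$. In a private state with action transitions, it picks one. In any other private state, the successor is drawn in proportion to the rates. The states of $Y_j$ are absorbing. A *policy* is a pure memoryless strategy in $\mathcal P_j$.

We define an MDP $\mathcal M$ on $Y\cup\{\mathit{start},\mathit{sink}\}$, whose actions we call *plans*.

- A plan at $y\in Y$ consists of two transitions $y(j)\overset{a}{\hookrightarrow}s_j$ with the same label, and one policy for each player.
- A plan at $\mathit{start}$ consists of two policies, and we put $s_j=s_j^{in}$.

Let $\mu_j(z)$ be the probability that player $j$'s policy leads from $s_j$ to $z\in Y_j$. The plan moves to $(z_1,z_2)$ with probability $\mu_1(z_1)\mu_2(z_2)$, and to $\mathit{sink}$ with the remaining probability. States in $T$ and states without a plan are made absorbing. Let $v(x)$ be the maximal probability of reaching $T$ from $x$ in $\mathcal M$.

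The algorithm guesses one plan for each non-absorbing state, which takes polynomially many bits. By solving linear systems, it computes the $\mu_j$ and then the probability of reaching $T$ in the resulting Markov chain. It accepts if this is at least $p$. By the fact above, this decides $v(\mathit{start})\ge p$ in NP.

**Correctness of the algorithm.** Theorem 4 now follows from the next statement.

**Proposition 2.** $\sup_\sigma\Pr^\sigma(\Diamond T)=v(\mathit{start})$.

*Proof.* Cut the play into *epochs*. Epoch $0$ starts at time $0$, and epoch $k$ starts at the $k$th handshake. Let $Z_k\in Y$ be the pair of synchronisation states at which the players arrive in epoch $k$. Put $Z_k=\mathit{sink}$ if the epoch never starts or a player never arrives, and put $Z_{-1}=\mathit{start}$. By memorylessness, we may drive the delay transitions by independent Poisson processes, drawn afresh in each epoch.

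*Upper bound.* Fix $\sigma$ and condition on the history up to the start of epoch $k$. Until it arrives in $Y_j$, player $j$ uses only its own randomness, so the two arrival states are independent. Each is produced by a randomised history-dependent strategy in $\mathcal P_j$, because sojourn times are independent of successors and serve only as extra coins. If $\nu_1,\nu_2$ are the arrival probabilities, the conditional expectation of $v(Z_k)$ is
$$\sum_{(z_1,z_2)\in Y}\nu_1(z_1)\,\nu_2(z_2)\,v(z_1,z_2).$$

For fixed $\nu_2$, this is an expected payoff in $\mathcal P_1$. It therefore does not decrease when player 1's strategy is replaced by a suitable policy. Now do the same for player 2. If $Z_{k-1}\notin T$, the result is the expected value after a plan at $Z_{k-1}$, so it is at most $v(Z_{k-1})$. If $Z_{k-1}\in T$, the same bound is trivial.

Thus $v(Z_k)$ is a nonnegative supermartingale starting at $v(\mathit{start})$. It reaches $1$ on every play in $\Diamond T$. The maximal inequality gives $\Pr^\sigma(\Diamond T)\le v(\mathit{start})$.

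*Lower bound.* Let $\theta$ be an optimal pure memoryless strategy in $\mathcal M$, list $Y=\{y^1,\dots,y^d\}$, and fix $L>0$. Measure time from the start of the current epoch, which both players know. *Slot $m$* is the interval $[(2m-1)L,\,2mL)$, for $1\le m\le d$. Define a profile $\sigma^L$ as follows.

- In a synchronisation state, player $j$ chooses $\varnothing_j$, with one exception. If the time is in slot $m$, its state is $y^m(j)$, and $y^m$ is not absorbing, it chooses its transition from the plan $\theta(y^m)$.
- In private states it follows its policy from $\theta(\mathit{start})$ in epoch $0$, and from $\theta(y^m)$ after a handshake in slot $m$. Where this prescribes nothing, it follows any fixed policy.

Call an epoch *punctual* if both players arrive before time $L$, and the Poisson processes of their two self-loops each fire in every interval $[iL,(i+1)L)$ with $1\le i<2d$. Given arrival before $L$, the second condition fails with probability at most $4d\,e^{-\lambda L}$, where $\lambda$ is the least rate.

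Consider a punctual epoch with $Z_k=y^m$. No handshake happens before time $L$, so the play is won if $y^m\in T$. Otherwise suppose $y^m$ has a plan. At the start of each slot that is reached, both players hold their action $\varnothing_j$, having chosen in the preceding gap. In a slot $m'<m$ and the gap after it, a player with $y^{m'}(j)\ne y^m(j)$ keeps this choice, so no handshake happens. During slot $m$, both switch to $\theta(y^m)$. They shake hands in that slot and start the next epoch with the policies of this plan.

Now take a path $\mathit{start},z^0,\dots,z^k$ of positive probability under $\theta$, ending at its first visit to $T$. Consider the event that epochs $0,\dots,k$ are punctual and yield $z^0,\dots,z^k$. Its probability is a product of $k+1$ factors. Each factor tends to the corresponding transition probability of $\mathcal M$ as $L\to\infty$.

These events lie in $\Diamond T$ and are disjoint for different paths. The probabilities of the paths sum to $v(\mathit{start})$. Fatou's lemma therefore gives $\liminf_{L\to\infty}\Pr^{\sigma^L}(\Diamond T)\ge v(\mathit{start})$. ∎

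## 6 Discussion and Conclusion

In our reduction the players draw their own inputs, and the target discards every unrelated pair as already won. This removes the referee and its communication gadgets, and with them the third player. The gap in Proposition 1 then treats existence and value together. We have not reproved the general simulation of DEC-POMDPs by distributed IMCs [6, Proposition 1], since none of the theorems needs it.

Propagating a computation through the views of two players goes back to Peterson and Reif [9] and Pnueli and Rosner [10]. The proof in [6] follows Berwanger and Kaiser [2]. Closest to our card game are the consensus games of Berwanger and van den Bogaard [3], where two players receive correlated words and each makes one binary decision. Their undecidability proof passes through domino systems and context-sensitive languages. Yin [13] also obtains undecidability with one-bit decisions, using the word problem for Thue systems. In both works a central process generates the two observations, and [6] spends its extra module on such a process.

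Checking two players' answers to random questions against each other appears in the NEXP-hardness proof of Bernstein et al. [1]. Pontiggia et al. [11] consider independent copies of an MDP under a joint temporal objective, and derive undecidability of a threshold problem from probabilistic automata. The local rule for Turing machines, and the shift that makes it one-sided, are standard.

The proof of Theorem 1 combines Newman's confluence argument [8] with randomness drawn in advance, as in the stacks of Diaconis and Fulton [5]. It replaces the cylinder computations of [6] and their separate passage from pure to randomised strategies. Confluence has also been used to remove scheduling from distributed Markov chains [7] and from stochastic automata [4].

For Theorem 4, the MDP, the bilinear reduction to policies and the slots all come from [6]. Arguing one finite path at a time makes their growing slots and summable error bounds unnecessary. Non-urgent models with three or more players are not covered here.
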